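\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fm}{\mathfrak m}
\newcommand{\bL}{\bar\Lambda}

\title{Efficient estimation of the volatility thresholds of an unknown diffusion from discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-dimensional diffusion whose volatility jumps at unknown thresholds is observed at the times $h,2h,\dots,Nh$. The drift and the volatility are unknown functions, the process need not be ergodic, and the step $h$ may be fixed or tend to zero. We prove that the observations closest to a threshold are locally asymptotically sufficient for it, and that they behave like an independent sample from a step density. We then construct an estimator that uses only the sorted data. It recovers the number of thresholds, gives asymptotically exact confidence intervals, and attains the exact local minimax risk of a statistician who knows the rest of the model and the time order. As an application, we estimate simultaneously all parameters of a threshold Ornstein--Uhlenbeck process with regime-dependent volatility.
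\end{abstract}

\section{Introduction}
Let $W$ be a standard Brownian motion and let $X$ solve the stochastic differential equation
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
on an open interval $D\subseteq\RR$. By a \emph{threshold} we mean a point at which $\sigma$ jumps. The leading example is the threshold Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{tou}
b(x)=\beta_i-\alpha_ix,\qquad \sigma(x)=\sigma_i\qquad\text{for }\theta_{i-1}<x\le\theta_i,\quad i=1,\dots,m,
\end{equation}
where $\theta_0=-\infty$, $\theta_m=\infty$, $\alpha_i,\sigma_i>0$ and $\sigma_i\ne\sigma_{i+1}$. We observe $Y_k=X_{kh}$, $k=1,\dots,N$, and wish to find the thresholds in a given compact interval $I\subset D$. Write $T=Nh$ and let $L_t^y$ be the semimartingale local time of $X$. Our assumptions are the following.
\begin{enumerate}
\item[(A1)] The functions $b$ and $\sigma>0$ are Borel, and $b,\sigma,1/\sigma$ are locally bounded on $D$. The solution, which is then unique in law \citep[Section 5.5]{KS}, does not leave $D$ in finite time.
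\item[(A2)] The interior of $I$ contains $x_0$ and points $\theta_1<\dots<\theta_{m-1}$, $m\ge1$. On each of the $m$ open intervals into which the $\theta_j$ divide $I$, the function $\sigma$ is H\"older continuous with some exponent $\gamma>0$. Moreover $\sigma(\theta_j-)\ne\sigma(\theta_j+)$.
\item[(A3)] As $N\to\infty$, we have $h=h_N\le\bar h$, $T\ge T_0>0$, and $v:=h^{-1}\EE L_T^{x_0}\to\infty$.
\end{enumerate}
We shall see that $v$ is the order of the number of observations in $I$. It tends to infinity whenever $X$ is recurrent, and also whenever $h\to0$. If it stays bounded, no estimator is consistent (Remark \ref{r:nec}). We have $v\asymp N$ if $X$ is positive recurrent or $T$ is fixed.

Threshold models were developed for time series by \citet{Tong}, and \citet{Chan} found the limit law of the least squares threshold estimator. Diffusions with regime-dependent volatility are used for interest rates \citep{DGS}. For a continuous record, thresholds in the drift were estimated by \citet{Kut} and \citet{SC}. A continuous record shows a threshold in the volatility without error, through the quadratic variation, so our problem belongs to discrete data.

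Much of the theory for discrete data takes the thresholds as known; see \citet{LP} and \citet{MP} for high-frequency data. \citet{HX} treated a fixed step $h$ by matching conditional moments of the invariant density, with known threshold and known volatility. They closed with the model \eqref{tou} and with the problem of estimating drift, volatility and threshold simultaneously.

The closest earlier results concern oscillating Brownian motion, for which $b=0$, there is one threshold, and $\sigma$ takes two values. \citet{BR} discovered that for fixed $T$ the discontinuity of the transition density makes the maximum likelihood estimator $N$-consistent, with a limit of Poisson type. \citet{BHR} allowed unknown volatility levels and steps $h=N^{-a}$, $0\le a<1$. They found the limit law and showed that the rate $N^{-(1+a)/2}$, which is $1/v$ up to constants, is minimax. Both papers use the exact likelihood, which is explicit in that model. To our knowledge, no efficient estimator has been given for \eqref{tou}, and none when $b$ and $\sigma$ are unknown functions.

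Our starting point is a remark of \citet{HX}: the invariant density $\psi$ of \eqref{tou} satisfies
\begin{equation}\label{jump}
\sigma_i^2\psi(\theta_i-)=\sigma_{i+1}^2\psi(\theta_i+).
\end{equation}
Thus a threshold appears as a jump in the histogram of the data. A histogram discards the increments, from which volatility is normally estimated, so one would expect it to lose information. We prove that asymptotically it loses none about the threshold, for every diffusion and sampling step in (A1)--(A3), even when there is no invariant density. Section \ref{s:est} contains three results.
\begin{enumerate}
\item[(1)] In Section \ref{s:I} everything except the threshold is known. We obtain a local asymptotic minimax bound for all estimators based on the ordered sample (Theorem \ref{t:lower}).
\item[(2)] In Section \ref{s:II} the quantities $b$, $\sigma$, $m$ and $h$ are all unknown. An explicit function of the sorted sample finds the thresholds that the data have crossed and attains the bound, including its constant. It also gives confidence intervals (Theorems \ref{t:number} and \ref{t:main}).
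\item[(3)] In Section \ref{s:III} we estimate $m$ and all $4m-1$ parameters of \eqref{tou} at a fixed step. This solves the problem of \citet{HX} when neighbouring volatilities differ (Theorem \ref{t:ou}).
\end{enumerate}
The main tool is Proposition \ref{p:main} in Section \ref{s:pre}, which is proved in the Appendix. It reduces the experiment, in total variation, to locating a jump of a density from independent observations. That problem is classical. Its Poisson limit goes back to \citet{CR}, and the efficiency of Bayes estimators in it is treated in \citet[Chapter V]{IH}.

\section{Transition density and occupation counts}\label{s:pre}
Assume (A1)--(A3), with $\bar h\ge1$. The letters $c,C$ denote positive constants independent of $N$, and $K\subset D$ is a compact interval containing $I$. Put
\[
\fs(y)=\exp\Big(-\int_{x_0}^y\frac{2b}{\sigma^2}\Big),\qquad \fm=\frac2{\sigma^2\fs},\qquad
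\mathcal L=\tfrac12\sigma^2\partial_y^2+b\,\partial_y=\frac1\fm\,\partial_y\,\frac1\fs\,\partial_y .
\]
We use the following facts about linear diffusions (\citealp[Section 4.11]{IM}; \citealp[Chapter II]{BS}). The semigroup $P_t$ has density $p_t(x,y)=q_t(x,y)\fm(y)$, where $q$ is positive, continuous and symmetric, and solves $\partial_tq=\mathcal Lq$. Hence
\[
g_t(x,y):=\sigma^2(y)p_t(x,y)=2q_t(x,y)/\fs(y)
\]
is continuous across the thresholds. Also $\EE_xL_t^y=\int_0^tg_s(x,y)\,ds$. Finally, for the process started at $y$, the local time $L^y$ at an independent exponential time is exponentially distributed.

\begin{lemma}\label{l:reg}
Let $0<\delta<1$ and $R\ge1$. Let $U\ge0$ solve $\partial_tU=\mathcal LU$ on $(0,\infty)\times D$. For any $0<h\le\bar h$, $t\ge\delta h$, $\delta h\le t'-t\le4h$, and $y,y'\in K$ with $|y-y'|\le R\sqrt h$,
\begin{equation}\label{harnack}
U(t,y)+h|\partial_tU(t,y)|+\sqrt h\,|\partial_yU(t,y)|\le C\,U(t',y').
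\end{equation}
The same holds for $(t,y)\mapsto g_t(x,y)$, uniformly in $x\in D$. The constant depends only on $K,\delta,R,\bar h$ and on bounds for $|b|,\sigma,1/\sigma$ on a neighbourhood of $K$.
\end{lemma}
\begin{proof}
In the locally bi-Lipschitz variable $\xi=\int\fm$, the equation becomes $\partial_tU=\partial_\xi((\fm/\fs)\partial_\xi U)$. It is uniformly parabolic near $K$. Apply the Harnack inequality of \citet{Moser} along a bounded number of cylinders with sides of order $h$ and $\sqrt h$. This bounds the supremum of $U$ on such a cylinder around $(t,y)$ by $CU(t',y')$.

The coefficient does not depend on time. The energy inequalities therefore bound the mean square of $h\partial_tU$ on a smaller cylinder by $C\sup U^2$. Since $\partial_tU$ solves the same equation, Moser's local boundedness estimate makes this bound pointwise. The identity $\partial_y(\partial_yU/\fs)=\fm\,\partial_tU$ and the mean value theorem then bound $\partial_yU$. The assertion for $g$ follows because $\fs$ is positive and locally Lipschitz.
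\end{proof}

Put $\rho=c_0\sqrt h$, where $c_0$ is so small that $2\rho$ is less than the distances from $x_0$ to $\partial I$ and from $I$ to $\partial D$. Girsanov's theorem and a time change give
\begin{equation}\label{stay}
\PP_x\Big(\sup_{t\le h}|X_t-x|\le\rho\Big)\ge c,\qquad x\in K,
\end{equation}
for any fixed $c_0>0$. For $y\in K$ we deduce that
\begin{align}
g_t(x,y)&\le C/\sqrt t &&(x\in D,\ t\le4\bar h),\label{up}\\
g_h(x,y)&\ge c/\sqrt h &&(x\in K,\ |x-y|\le R\sqrt h),\label{low}\\
|\partial_yP_tf(y)|&\le C/\sqrt t &&(0\le f\le1,\ t\le\bar h).\label{grad}
\end{align}
Indeed, \eqref{up} follows by averaging \eqref{harnack} over $y'$, and \eqref{grad} by taking $U=P_tf$. For \eqref{low}, note that by \eqref{stay} the function $g_{h/2}(x,\cdot)$ exceeds $c/\sqrt h$ somewhere near $x$, and apply \eqref{harnack}.

Define
\[
n(A)=\#\{1\le k\le N:Y_k\in A\},\qquad n=n(I),\qquad \Lambda(y)=\sum_{k=1}^Ng_h(Y_{k-1},y).
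\]
The sum of the conditional probabilities $\PP(Y_k\in A\mid Y_{k-1})$ equals $\int_A\Lambda\sigma^{-2}$. Thus $\Lambda\sigma^{-2}$ plays the part that $N\psi$ plays in the ergodic case.

\begin{lemma}\label{l:mean}
We have $h\ge c/v$, and $\EE_xL_T^y\asymp hv$ uniformly in $x,y\in K$. For $x\in D$, $y\in K$ and Borel $\varphi\ge0$,
\begin{equation}\label{mean}
\sum_{k=1}^{N+1}g_{kh}(x,y)\le Cv,\qquad \EE\sum_{k=1}^N\varphi(Y_k)\le Cv\int_D\varphi\,\fm .
\end{equation}
\end{lemma}
\begin{proof}
Let $x,y,z\in K$. Since $g$ is positive and continuous, $\EE_xL_T^y\ge\EE_xL^y_{T_0}\ge c$. In particular $hv\ge c$. By \eqref{up}, the expected local time gained in a time interval of bounded length is bounded. Symmetry and \eqref{harnack} with $h=1$ give $g_t(z,z)\le Cg_{t+2}(x,y)$ for $t\ge1$. Hence $\EE_zL_T^z\le C+C\EE_xL_T^y\le C\EE_xL_T^y$. The strong Markov property gives $\EE_xL_t^y\le\EE_yL_t^y$ for all $x\in D$, and the comparability follows.

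By \eqref{harnack}, $g_{kh}(x,y)\le Ch^{-1}\int_{(k+1)h}^{(k+2)h}g_s(x,y)\,ds$. So the first sum in \eqref{mean} is at most $Ch^{-1}\EE_yL^y_{T+3h}\le Cv$. The second bound follows from the first, because $p_{kh}(x_0,x)=\frac12g_{kh}(x,x_0)\fm(x)$.
\end{proof}

Let $\tau_y$ be the hitting time of $y$. The next lemma says that a level which is reached at all is sampled with intensity of order $v$.

\begin{lemma}\label{l:low}
The ratios $n/v$ and $v/n$ are bounded in probability. For each $y\in I$,
\[
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\PP\big(\tau_y\le T,\ \Lambda(y)<\varepsilon v\big)=0 .
\]
\end{lemma}
\begin{proof}
Let $\mathbf e$ be an independent exponential time with mean $t$. Under $\PP_y$, the variable $L_{\mathbf e}^y$ is exponential with mean at least $e^{-1}\EE_yL_t^y$. Since $\PP_y(L_t^y\le a)\PP(\mathbf e\le t)\le\PP_y(L^y_{\mathbf e}\le a)$, we get $\PP_y(L_t^y\le a)\le5a/\EE_yL_t^y$. By subadditivity, $\EE_yL^y_{\delta T}\ge\frac\delta2\EE_yL^y_T$ for $0<\delta<1$. The strong Markov property now gives
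\begin{equation}\label{lt}
\PP\big(\tau_y\le(1-\delta)T,\ L_T^y\le ahv\big)\le Ca/\delta .
\end{equation}

Put $n_y=n([y-\rho,y+\rho])$. By \eqref{up}, \eqref{stay} and the strong Markov property, for all $x\in D$,
\[
\EE_xL_h^y\le C\sqrt h\,\PP_x(\tau_y\le h)\le C\sqrt h\,\PP_x(|X_h-y|\le\rho).
\]
Sum this inequality along the chain, stopped when more than $r$ observations have fallen in $[y-\rho,y+\rho]$. We obtain $\EE[L_T^y;\,n_y\le r]\le C\sqrt h(r+1)$. Take $r=\varepsilon\sqrt h\,v$, which tends to infinity, and use \eqref{lt} with $a=\sqrt{\varepsilon\delta}$. For large $N$, uniformly in $y\in I$,
\begin{equation}\label{ny}
\PP\big(\tau_y\le(1-\delta)T,\ n_y\le\varepsilon\sqrt h\,v\big)\le C\sqrt{\varepsilon/\delta}.
\end{equation}
The law of $\tau_y$ has no atom in $(0,\infty)$, so $\sup_T\PP((1-\delta)T<\tau_y\le T)\to0$ as $\delta\to0$. Also $\Lambda(y)\ge c(n_y-1)/\sqrt h$ by \eqref{low}. This proves the assertion about $\Lambda$.

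By \eqref{mean}, $\EE n\le Cv$. For the lower bound fix $\eta>0$. We have $\PP(\tau_y>T_0/2)\to0$ as $y\to x_0$. By \eqref{ny}, there are a small interval $I'$ around $x_0$ and $\varepsilon>0$ such that $\PP(n_y\le\varepsilon\sqrt hv)\le\eta$ for $y\in I'$ and large $N$. With probability at least $1-2\eta$, the set of $y\in I'$ with $n_y>\varepsilon\sqrt hv$ then has measure at least $|I'|/2$. On this event $2\rho n\ge\int_{I'}n_y\,dy\ge\frac12|I'|\varepsilon\sqrt hv$.
\end{proof}

\begin{lemma}\label{l:conc}
With probability tending to one, $\sup_I\Lambda\le Cv\log v$ and
\begin{equation}\label{conc}
\Big|n(A)-\Lambda(y)\int_A\sigma^{-2}\Big|\le|A|\,v^{19/20}+C\big(1+\sqrt{v|A|}\,\big)\log v
\end{equation}
for all intervals $A\subset I$ and points $y\in I$ such that $A\cup\{y\}$ has diameter at most $v^{-3/5}$.
\end{lemma}
\begin{proof}
Put $\Lambda^*(y)=\sum_{k=1}^Ng_{2h}(Y_{k-1},y)$. By \eqref{mean} its expectation is at most $Cv$ from every starting point. Expanding the $j$-th power over ordered indices and using the Markov property gives $\EE\Lambda^*(y)^j\le j!(Cv)^j$; this is Khasminskii's argument. A grid in $I$ of mesh $\sqrt h$ has $O(\sqrt v)$ points. Hence $\Lambda^*\le Cv\log v$ on the grid, with probability tending to one. On that event \eqref{harnack} gives, throughout $I$,
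\[
\Lambda\le Cv\log v,\qquad |\Lambda'|\le Ch^{-1/2}v\log v\le Cv^{3/2}\log v .
\]

The difference $n(A)-\int_A\Lambda\sigma^{-2}$ is the terminal value $M$ of a martingale with increments bounded by one. On the above event $\langle M\rangle\le Cv|A|\log v$. The inequality of \citet{Fr} states that $\PP(|M|\ge x,\langle M\rangle\le y)\le2\exp(-x^2/(2x+2y))$. It bounds $|M|$ by the last term of \eqref{conc}, simultaneously for the $O(v^2)$ intervals with endpoints on a grid of mesh $1/v$. Monotonicity extends the bound to all intervals. Replacing $\Lambda$ by $\Lambda(y)$ costs at most $C|A|v^{9/10}\log v$.
\end{proof}

Now fix a threshold $\theta=\theta_j$ and put $\lambda_\pm=\sigma(\theta\pm)^{-2}$. For small $u$ let $J_u$ be the interval between $\theta$ and $\theta+u$. To move the threshold to $\theta+u$, take any coefficients $b_u,\sigma_u$ that agree with $b,\sigma$ outside $J_u$ and satisfy, on $J_u$,
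\[
|b_u|\le C,\qquad |\sigma_u-\sigma(\theta-)|\le C|u|^\gamma\ \text{ if }u>0,\qquad |\sigma_u-\sigma(\theta+)|\le C|u|^\gamma\ \text{ if }u<0 .
\]
Changing $\theta_j$ alone in \eqref{tou} is an example. From now on $\PP_u$ denotes the law of $(Y_1,\dots,Y_N)$ in this model, so $\PP_0$ is the law under \eqref{sde}.

We compare $\PP_u$ with a much simpler law. Put
\[
d=\frac{(\log v)^4}v,\qquad B=[\theta-d,\theta+d],\qquad \lambda_u(y)=\begin{cases}\lambda_-,&y\le\theta+u,\\ \lambda_+,&y>\theta+u.\end{cases}
\]
Let $f_u=\lambda_u/S_u$ be the step density on $B$, where $S_u=d(\lambda_-+\lambda_+)+u(\lambda_--\lambda_+)$. Write $\bar x=\theta$ for $x\in B$ and $\bar x=x$ otherwise. Let $\QQ_u$ be the law of the Markov chain started at $x_0$ with transition density
\[
Q_u(x,y)=p_h(\bar x,y)\mathbf 1\{y\notin B\}+P_h(\bar x,B)f_u(y)\mathbf 1\{y\in B\},
\]
where $p_h$ and $P_h$ belong to the unperturbed model. Call $(\bar Y_k)$ the \emph{masked sample}. Under $\QQ_u$ its law does not depend on $u$. Given the masked sample, the $n(B)$ observations in $B$ are independent with density $f_u$.

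\begin{proposition}\label{p:main}
For every sequence $u=O(1/v)$ we have $\|\PP_u-\QQ_u\|_{\rm TV}\to0$, and $\PP_u$ is contiguous with respect to $\PP_0$.
\end{proposition}

\begin{remark}
Under $\QQ_u$, the unordered set of observations in $B$ is sufficient for $u$. It has $O_P((\log v)^4)$ elements. The times at which they occur and the increments that follow them carry asymptotically no further local information.
\end{remark}

\section{Estimate the thresholds}\label{s:est}
We first describe the limit. Consider a Poisson process on $\RR$ with intensity $\lambda_-$ on $(-\infty,0]$ and $\lambda_+$ on $(0,\infty)$. Let $\Pi(z)$ be its number of points in $(0,z]$ for $z\ge0$, and minus its number of points in $(z,0]$ for $z<0$. Define
\begin{equation}\label{Z}
Z(z)=e^{(\lambda_+-\lambda_-)z}\Big(\frac{\lambda_-}{\lambda_+}\Big)^{\Pi(z)},\qquad \zeta=\frac{\int zZ(z)\,dz}{\int Z(z)\,dz}.
\end{equation}
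Then $Z(z)$ is the likelihood ratio for a change point at $z$ against one at $0$, and $\zeta$ is the estimator of \citet{Pit}. With $r=\lambda_-/\lambda_+\neq1$, the law of large numbers gives
\begin{equation}\label{slope}
\lim_{z\to\infty}\frac{\log Z(z)}z=-\lambda_+(r-1-\log r)<0,\qquad
\lim_{z\to-\infty}\frac{\log Z(z)}{|z|}=-\lambda_-(r^{-1}-1+\log r)<0 .
\end{equation}
So $\zeta$ is well defined. It has finite moments \citep[Chapter V]{IH}.

We need a classical invariance identity. Put $Z^z=Z(z+\cdot)/Z(z)$. Under the measure with density $Z(z)$, the process $Z^z$ has the original law of $Z$. Moreover $1/\int Z=Z^z(-z)/\int Z^z$. Hence, for every functional $\Phi\ge0$,
\[
\EE\int\Phi(Z^z)\frac{Z(z)}{\int Z}\,dz=\int\EE\Big[\Phi(Z)\frac{Z(-z)}{\int Z}\Big]dz=\EE\Phi(Z).
\]
Taking for $\Phi$ first $\zeta^2$, and then a function of $\int_{-\infty}^0Z/\int Z$, we find that
\begin{equation}\label{pitman}
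\EE\zeta^2=\EE\,\frac{\int(z-\zeta)^2Z(z)\,dz}{\int Z},\qquad\text{and}\qquad \frac{\int_{-\infty}^0Z}{\int Z}\ \text{ is uniform on }(0,1).
\end{equation}

A path may never reach a given threshold. We therefore condition on the event
\[
V_j=\Big\{\min_{k}Y_k<\theta_j<\max_{k}Y_k\Big\}.
\]
For the fixed threshold $\theta=\theta_j$, write $V=V_j$ and $\Lambda_N=\Lambda(\theta)$. The quantities
\[
\bL=n(B)/S_0,\qquad W_\varepsilon=\{\varepsilon\le\bL/v\le1/\varepsilon\}
\]
depend only on the masked sample. Let $\Pi_N$ be the signed counting function of the points $\bL(Y_k-\theta-u)$, defined like $\Pi$.

\begin{lemma}\label{l:pois}
Let $u=O(1/v)$.
\begin{enumerate}
\item[(i)] Under $\QQ_u$, given the masked sample and uniformly on $W_\varepsilon$, the process $\Pi_N$ converges in law to $\Pi$ on compact intervals.
\item[(ii)] Under $\PP_u$ we have $\bL-\Lambda_N=o_P(v)$. Moreover $\PP_u(W_\varepsilon\setminus V)\to0$ and $\lim_{\varepsilon\to0}\limsup_N\PP_u(V\setminus W_\varepsilon)=0$.
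\item[(iii)] $\PP_u(V)=\PP(\tau_\theta\le T)+o(1)$. This is bounded away from zero for large $N$, and tends to one if $X$ is recurrent and $T\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $W_\varepsilon$, the $n(B)\to\infty$ rescaled points are independent and identically distributed. Their total intensity is $\lambda_\pm S_0/S_u\to\lambda_\pm$, on an interval that expands to $\RR$. The Poisson limit of the multinomial law gives (i). In particular, on $W_\varepsilon$ there are observations on both sides of $\theta$ with probability tending to one. So $\PP_u(W_\varepsilon\setminus V)\to0$ by Proposition \ref{p:main}.

For $u=0$, \eqref{conc} with $A=B$ gives $\bL-\Lambda_N=O_P(v/\log v)$. Also $\Lambda_N=O_P(v)$ by \eqref{mean}. By Lemma \ref{l:low}, the probability of $\{\tau_\theta\le T\}\setminus W_\varepsilon$ is then small for small $\varepsilon$ and large $N$. Since $V\subset\{\tau_\theta\le T\}$, this proves (ii) and (iii) for $u=0$. Contiguity extends (ii) to general $u$. Then (iii) extends too, because $\QQ_u(W_\varepsilon)$ does not depend on $u$.
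\end{proof}

In particular, given $V$, the random norming $\Lambda_N$ is of exact order $v$ in probability.

\subsection{Case I: The model is known apart from the threshold}\label{s:I}
Here an estimator may use the ordered sample, the step $h$ and the whole family $(b_u,\sigma_u)$. Put $\ell_M(z)=\min(z^2,M)$ and define the local risk
\[
\mathcal R_{N,\kappa,M}(\tilde\theta)=\sup_{|u|\le\kappa/v}\EE_{\PP_u}\big[\ell_M\big(\Lambda_N(\tilde\theta-\theta-u)\big)\,\big|\,V\big].
\]

\begin{theorem}\label{t:lower}
Under (A1)--(A3),
\[
\lim_{M\to\infty}\lim_{\kappa\to\infty}\liminf_{N\to\infty}\ \inf_{\tilde\theta}\mathcal R_{N,\kappa,M}(\tilde\theta)\ge\EE\zeta^2 .
\]
\end{theorem}
\begin{proof}
Fix $M$, $\kappa$ and $\varepsilon$. We have $\sup_z|\ell_M(az)-\ell_M(z)|\to0$ as $a\to1$. By Proposition \ref{p:main} and Lemma \ref{l:pois}, uniformly in $\tilde\theta$,
\[
\mathcal R_{N,\kappa,M}(\tilde\theta)\ge\frac1{\PP_0(V)}\sup_{|u|\le\kappa/v}\EE_{\QQ_u}\big[\ell_M\big(\bL(\tilde\theta-\theta-u)\big);W_\varepsilon\big]-o(1).
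\]
Give $u$ the uniform prior on $[-\kappa/v,\kappa/v]$. The masked sample is independent of $u$, and we condition on a value of it in $W_\varepsilon$. If $u$ is the true value, the posterior density in the coordinate $z=\bL(u'-u)$ is proportional to
\[
Z_N(z)=\Big(\frac{S_u}{S_{u+z/\bL}}\Big)^{n(B)}\Big(\frac{\lambda_-}{\lambda_+}\Big)^{\Pi_N(z)},\qquad z\in H=\bL\big([-\kappa/v,\kappa/v]-u\big).
\]
The Bayes risk is the prior average of $\EE\,r_M(Z_N,H)$, where
\[
r_M(Z,H)=\inf_a\frac{\int_H\ell_M(z-a)Z(z)\,dz}{\int_HZ(z)\,dz}.
\]

The first factor of $Z_N$ tends to $e^{(\lambda_+-\lambda_-)z}$ uniformly on $H\subset[-2\kappa/\varepsilon,2\kappa/\varepsilon]$. If $|u|\le(\kappa-\sqrt\kappa)/v$, then $H\supset[-\varepsilon\sqrt\kappa,\varepsilon\sqrt\kappa]$. By Lemma \ref{l:pois}(i), the lower limit of the Bayes risk is therefore at least
\[
(1-\kappa^{-1/2})\inf_{H\supset[-\varepsilon\sqrt\kappa,\,\varepsilon\sqrt\kappa]}\EE\,r_M(Z,H).
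\]
As $\kappa\to\infty$ this tends to $\EE\,r_M(Z,\RR)$, since $Z$ is integrable and $\ell_M$ is bounded. As $\varepsilon\to0$, the factor $\liminf_N\QQ_0(W_\varepsilon)/\PP_0(V)$ tends to one. Finally, as $M\to\infty$, $r_M(Z,\RR)$ increases to the variance of the density $Z/\int Z$. Monotone convergence and \eqref{pitman} complete the proof.
\end{proof}

\subsection{Case II: The drift, the volatility and the number of regimes are unknown}\label{s:II}
The estimator is built in two steps. First divide $I$ into $\lceil n^{2/3}\rceil$ bins of equal length $w$, with counts $n_1,n_2,\dots$. Flag a bin $i$, other than the first and the last, if
\[
|n_{i+1}-n_{i-1}|>n^{1/3}/\log n .
\]
A \emph{run} is a maximal block of consecutive flagged bins. Each run will give one threshold.

Next, for a given run, let $\hat\lambda_-$ and $\hat\lambda_+$ be the counts in the adjacent bins on its left and right, divided by $w$. Let $\hat I$ be the union of the run and these two bins. Define a probability density on $\hat I$, and its mean, by
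\begin{equation}\label{est}
\hat\pi(y)\ \propto\ e^{(\hat\lambda_+-\hat\lambda_-)y}\Big(\frac{\hat\lambda_-}{\hat\lambda_+}\Big)^{\#\{k:\,Y_k\le y\}},\qquad \hat\theta=\int_{\hat I}y\,\hat\pi(y)\,dy .
\end{equation}
Where these formulas are undefined, the output is arbitrary. The density $\hat\pi$ is exponential between consecutive order statistics, so $\hat\theta$ is explicit. The only inputs are $I$ and the sorted sample.

\begin{theorem}\label{t:number}
Assume (A1)--(A3). With probability tending to one, the runs correspond one to one to the thresholds $\theta_j$ for which $V_j$ occurs. Each run has at most three bins and contains its threshold. Given $V_j$, the corresponding ratios $\hat\lambda_\pm/\Lambda(\theta_j)$ tend to $\sigma(\theta_j\pm)^{-2}$ in probability.
\end{theorem}
\begin{proof}
By Lemma \ref{l:low}, in probability, $w$ is of exact order $v^{-2/3}$ and the flagging level is of exact order $v^{1/3}/\log v$. Apply Lemma \ref{l:conc} and the H\"older continuity of $\sigma$. For some $\delta>0$,
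\begin{equation}\label{bin}
n_i=w\Lambda(y)\sigma^{-2}(y')+O_P(v^{1/3-\delta}).
\end{equation}
This holds uniformly over bins $i$ with no threshold in their interior, over $y$ within $3w$ of the bin, and over $y'$ within $3w$ of the bin and in the same regime. Hence a bin is not flagged unless it or one of its neighbours contains a threshold.

Suppose that bin $i$ contains $\theta_j$. On $V_j$, Lemma \ref{l:low} shows that $\Lambda(\theta_j)$ is at least of order $v$. By \eqref{bin} with $y=\theta_j$, the difference $|n_{i+1}-n_{i-1}|$ is then at least of order $v^{1/3}$, so bin $i$ is flagged. Its run lies within bins $i-1,i,i+1$. Applying \eqref{bin} to the two adjacent bins gives the limits of $\hat\lambda_\pm$.

Off $V_j$, one of the counts $n_{i-2},n_{i+2}$ is zero. Then \eqref{bin} forces $w\Lambda(\theta_j)=O_P(v^{1/3-\delta})$. By \eqref{conc}, the counts $n_{i-2},\dots,n_{i+2}$ are all below the flagging level.
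\end{proof}

We can now state the main result. Let $\hat\theta$ and $\hat\pi$ belong to the run containing $\theta=\theta_j$.

\begin{theorem}\label{t:main}
Assume (A1)--(A3). For every sequence $u=O(1/v)$, and in particular for $u=0$, the following hold under $\PP_u(\,\cdot\mid V)$.
\begin{enumerate}
\item[(i)] $\Lambda_N(\hat\theta-\theta-u)\Rightarrow\zeta$.
\item[(ii)] For $0<a<1$, the interval between the $a/2$ and $1-a/2$ quantiles of $\hat\pi$ contains $\theta+u$ with probability tending to $1-a$.
\end{enumerate}
Moreover $\hat\theta$ attains the bound of Theorem \ref{t:lower}: for every $\kappa$,
\[
\lim_{M\to\infty}\lim_{N\to\infty}\mathcal R_{N,\kappa,M}(\hat\theta)=\EE\zeta^2 .
\]
\end{theorem}
\begin{proof}
By Proposition \ref{p:main} and Lemma \ref{l:pois}, we may work under $\QQ_u$ on $W_\varepsilon$, with $\bL$ in place of $\Lambda_N$. By contiguity, Lemma \ref{l:conc} and Theorem \ref{t:number} remain valid. Thus $\hat\lambda_\pm/\bL\to\lambda_\pm$ in probability. In the coordinate $z=\bL(y-\theta-u)$, the density $\hat\pi$ is proportional to
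\[
\hat Z(z)=\exp\Big\{\frac{\hat\lambda_+-\hat\lambda_-}{\bL}\,z+\Pi_N(z)\log\frac{\hat\lambda_-}{\hat\lambda_+}\Big\},\qquad z\in\hat H=\bL(\hat I-\theta-u).
\]
The interval $\hat H$ expands to $\RR$, because $\hat I\supset[\theta-w,\theta+w]$. By Lemma \ref{l:pois}(i), $\hat Z\Rightarrow Z$ in $L^1[-R,R]$ for every $R$.

It remains to control the tails. Fix $\eta>0$. Given the masked sample, $\Pi_N(z)/z$ is a reverse martingale on $0<z\le\bL d/2$, since $f_u$ is constant on the corresponding interval. Its mean tends to $\lambda_+$ and its variance is at most $C/z$. Doob's inequality gives, for large $N$,
\[
\QQ_u\Big(\sup_{R\le z\le\bL d/2}|\Pi_N(z)/z-\lambda_+|>\eta,\ W_\varepsilon\Big)\le\frac C{\eta^2R}.
\]
For $z\in\hat H$ with $z>\bL d/2$, \eqref{conc} gives $\Pi_N(z)/z=\lambda_++O_P(1/\log v)$ uniformly. The same bounds hold for $z<0$, with $\lambda_-$.

Choose $\eta$ small in comparison with the slopes in \eqref{slope}. Then $\hat Z(z)\le e^{-c|z|}$ for all $z\in\hat H$ with $|z|\ge R$, outside an event of probability at most $C/R+o(1)$. Consequently $\int\hat Z$, $\int z\hat Z$ and $\int_{z<0}\hat Z$ converge jointly in law to the same integrals of $Z$. This proves (i), and (ii) follows from \eqref{pitman}. Since (i) holds along every sequence $|u|\le\kappa/v$, we get $\mathcal R_{N,\kappa,M}(\hat\theta)\to\EE\ell_M(\zeta)$.
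\end{proof}

\begin{remark}
It follows that $\hat\lambda_-(\hat\theta-\theta)\Rightarrow\lambda_-\zeta$. The law of this limit depends only on the ratio $\sigma(\theta+)/\sigma(\theta-)$. It is the same for fixed and vanishing steps, and for ergodic, null recurrent and transient processes.
\end{remark}

\subsection{Case III: All parameters of the threshold OU process}\label{s:III}
Consider \eqref{tou} with $m\ge2$ and fixed $h$, and let the interior of $I$ contain $x_0$ and the thresholds. Put
\[
a_i=\alpha_i/\sigma_i^2,\qquad c_i=\beta_i/\sigma_i^2,\qquad r_i=\sigma_i^2/\sigma_1^2,\qquad \tau=\sigma_1^2 .
\]
On regime $i$ the invariant density is $\psi(x)=k_i\exp(-a_ix^2+2c_ix)$. It depends only on the vector $\eta$ of all $a_i,c_i,r_i,\theta_i$. The remaining parameter $\tau$ multiplies the generator. Let $\mathcal C(\eta,\tau)$ be the stationary expectation of $X_0X_h$.

We estimate the parameters in the following order.
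\begin{enumerate}
\item[(a)] Obtain $\hat m$ and $\hat\theta_1,\dots,\hat\theta_{\hat m-1}$ from Section \ref{s:II}.
\item[(b)] On each estimated regime, obtain $(\hat a_i,\hat c_i)$ by matching the first two conditional moments, as in \citet{HX}.
\item[(c)] Obtain $\hat k_i$ by matching the frequency of regime $i$, and then $\hat r_i$ from \eqref{jump}.
\item[(d)] Solve $\mathcal C(\hat\eta,\hat\tau)=N^{-1}\sum_{k=1}^NY_{k-1}Y_k$ for $\hat\tau$.
\end{enumerate}
This defines an estimator $\hat\Theta$ of $\Theta=(\alpha_i,\beta_i,\sigma_i)_{i\le m}$.

\begin{theorem}\label{t:ou}
With probability tending to one, $\hat m=m$ and the equations in (b)--(d) have unique solutions. Each $\hat\theta_j$ is efficient in the sense of Theorem \ref{t:main}, and $N(\hat\theta_j-\theta_j)$ converges in law to the variable $\zeta$ of \eqref{Z} with $\lambda_\pm$ replaced by $\psi(\theta_j\pm)$. The vector $\sqrt N(\hat\Theta-\Theta)$ has a centered normal limit, which is the same as if the true thresholds were used in (b)--(d).
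\end{theorem}
\begin{proof}
For $F(x)=1+x^{8}$ we have $\mathcal LF\le-cF+C$. Compact sets are small for the chain $(Y_k)$, because $q_h$ is positive and continuous. Hence $(Y_k)$ is $F$-uniformly ergodic, and the chain of consecutive pairs inherits this property. The law of large numbers and the central limit theorem \citep[Theorem 17.0.1]{MT} thus apply to the vector $\bar M_N$ of sample means of
\[
Y_k^l\,\mathbf 1\{\theta_{i-1}<Y_k\le\theta_i\}\quad(l=0,1,2,\ i\le m)\qquad\text{and}\qquad Y_{k-1}Y_k .
\]
Also $v\asymp N$, $\PP(V_j)\to1$, and
\[
\frac{\Lambda(\theta_j)}N\to\int\psi(x)g_h(x,\theta_j)\,dx=\sigma(\theta_j\pm)^2\psi(\theta_j\pm).
\]
The assertions on $\hat m$ and $\hat\theta_j$ follow from Theorems \ref{t:number} and \ref{t:main} by scaling. By \eqref{mean}, only $O_P(1)$ observations lie between $\hat\theta_j$ and $\theta_j$. So estimating the thresholds changes $\bar M_N$ by $O_P(1/N)$. By the delta method, it remains to show that near the true values (b)--(d) determine a unique $C^1$ function of the moments and the thresholds.

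In (b), the conditional means of $(-x^2,2x)$ form the gradient of $(a,c)\mapsto\log\int_{\theta_{i-1}}^{\theta_i}e^{-ax^2+2cx}dx$. On the convex set $\{a>0\}$ the Hessian is a nonsingular covariance matrix. So the gradient is injective. By the implicit function theorem, its inverse is smooth, jointly with the endpoints. Step (c) is explicit and smooth.

For (d), let $-A_\eta$ be the generator for $\tau=1$, which is self-adjoint in $L^2(\psi_\eta)$. Then $\mathcal C(\eta,\tau)=\int e^{-\tau h\lambda}\nu_\eta(d\lambda)$, where $\nu_\eta$ is the spectral measure of the function $x\mapsto x$. This measure is not concentrated at $0$, so $\partial_\tau\mathcal C<0$. Only the joint smoothness of $\mathcal C$ is left to prove.

Let $\eta^0$ be the true value and write $\psi^0=\psi_{\eta^0}$. For $\eta$ near $\eta^0$, let $\Phi_\eta$ be the increasing, continuous, piecewise affine map with knots $\theta_1^0-1,\theta_1^0,\dots,\theta_{m-1}^0,\theta^0_{m-1}+1$ that is specified as follows. It sends $\theta_j^0$ to $\theta_j$. On the two outer half-lines it agrees with the affine map carrying the normal law with mean $c_i^0/a_i^0$ and variance $1/(2a_i^0)$ to the corresponding law for $\eta$, where $i=1$ or $m$. After this change of variable, the inner product and the Dirichlet form of $A_\eta$ become
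\[
\int f_1f_2\,\varrho_\eta\psi^0,\qquad \frac12\int f_1'f_2'\,\frac{r_i\varrho_\eta}{(\Phi_\eta')^2}\,\psi^0,\qquad\text{where }\varrho_\eta=\frac{\psi_\eta(\Phi_\eta)\Phi_\eta'}{\psi^0}
\]
and $r_i$ is used on regime $i$. Both weights are bounded above and below and are constant on the outer half-lines. They are smooth maps of $\eta$ into $L^\infty$.

By the Lax--Milgram theorem on $H^1(\psi^0)$, the resolvent of the transformed operator $\tilde A_\eta$ is smooth in $\eta$. On the contour $\{-1+te^{\pm\mathrm i\pi/4}:t\ge0\}$ its derivatives grow at most polynomially in $t$. The Cauchy integral over this contour shows that $e^{-\tau h\tilde A_\eta}$ is smooth in $(\eta,\tau)$ in operator norm. Since $\eta\mapsto\Phi_\eta$ is smooth in $L^2(\psi^0)$, the function $\mathcal C(\eta,\tau)=\int\Phi_\eta\,(e^{-\tau h\tilde A_\eta}\Phi_\eta)\,\varrho_\eta\psi^0$ is smooth.
\end{proof}

\section{Conclusion}
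For a discretely observed scalar diffusion, the local information about a volatility threshold lies in the jump of the density of the observations. The estimator \eqref{est} uses this jump efficiently, with no model for the coefficients and no transition density.

The results are asymptotic, and we have not studied the choice of bins in finite samples. They do not cover a level at which only the drift jumps, because the density of the observations is continuous there. In Theorem \ref{t:ou}, efficiency is claimed for the thresholds and not for $\hat\Theta$. It would be interesting to know whether Proposition \ref{p:main} extends to a multidimensional diffusion whose covariance jumps across a hypersurface.

\appendix
\section{Proof of Proposition \ref{p:main}}
For nonnegative integrable functions put $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Then
\begin{equation}\label{hell}
H^2(f_1,f_2)\le\int\frac{(f_1-f_2)^2}{f_1+f_2}\le\int|f_1-f_2| .
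\end{equation}
We use a standard criterion \citep[see][Chapter V]{JS}. Consider two chains with the same starting point and transition densities $p,p'$. If
\[
\Sigma_N:=\sum_{k=1}^NH^2\big(p(Y_{k-1},\cdot),p'(Y_{k-1},\cdot)\big)\to0
\]
in probability under the first chain, then the total variation distance between their laws tends to zero. To see this, put $\xi_k=\sqrt{p'/p}\,(Y_{k-1},Y_k)-1$. The conditional means of the $\xi_k$ sum to $-\Sigma_N/2$, and their conditional second moments sum to at most $\Sigma_N$. By Lenglart's inequality, $\sum\xi_k$ and $\sum\xi_k^2$ tend to zero in probability. So the likelihood ratio $\prod(1+\xi_k)^2$ tends to one, which gives the criterion.

A superscript $u$ will refer to the diffusion with coefficients $b_u,\sigma_u$. Lemma \ref{l:reg} and \eqref{stay}--\eqref{grad} hold for it uniformly in small $u$. Note that $|u|\ll d\ll\sqrt h$, since $h\ge c/v$. We compare both $Q_u$ and $p_h^u$ with
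\[
\tilde p_u(x,y)=g_h(x,y)/\sigma_u^2(y).
\]
In this kernel the jump has been moved, while the continuous factor $g_h$ is unchanged.

\medskip\noindent\emph{Step 1: comparison of $\tilde p_u$ with $Q_u$.}
By \eqref{grad}, the $L^1$ distance between $\tilde p_u(x,\cdot)$ and $\tilde p_u(\bar x,\cdot)$ is at most $Cdh^{-1/2}\mathbf 1_B(x)$. Outside $B$ we have $\tilde p_u(\bar x,\cdot)=Q_u(x,\cdot)$. Put $e_N=dh^{-1/2}+d^\gamma$. For $y\in B$, \eqref{harnack} and (A2) give
\begin{align*}
\tilde p_u(\bar x,y)&=g_h(\bar x,\theta)\lambda_u(y)+O\big(e_Ng_{2h}(\bar x,\theta)\big),\\
Q_u(x,y)&=g_h(\bar x,\theta)\lambda_u(y)S_0/S_u+O\big(e_Ng_{2h}(\bar x,\theta)\big).
\end{align*}
For the two main terms, $H^2$ equals $g_h(\bar x,\theta)(\sqrt{S_u}-\sqrt{S_0})^2\le Cg_{2h}(\bar x,\theta)u^2/d$. We use \eqref{hell} for the error terms, and \eqref{up} when $x\in B$. This gives
\[
H^2\big(\tilde p_u(x,\cdot),Q_u(x,\cdot)\big)\le Cdh^{-1/2}\mathbf 1_B(x)+Cg_{2h}(x,\theta)\,(de_N+u^2/d).
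\]
By \eqref{mean},
\begin{equation}\label{step1}
\EE_{\PP_0}\sum_kH^2\big(\tilde p_u(Y_{k-1},\cdot),Q_u(Y_{k-1},\cdot)\big)\le C(1+vd)e_N+Cvu^2/d\to0 .
\end{equation}
Here we used that $vd=(\log v)^4$, while $e_N$ decays like a power of $v$. Since $\tilde p_0=p_h$, the criterion gives $\|\PP_0-\QQ_0\|_{\rm TV}\to0$.

Given the masked sample, the second moment of $d\QQ_u/d\QQ_0$ under $\QQ_0$ is
\[
\Big(\int f_u^2/f_0\Big)^{n(B)}\le\exp\big(Cn(B)|u|/d\big).
\]
This is bounded in probability, because $n(B)=O_P(vd)$. The masked sample has the same law under $\QQ_u$ and $\QQ_0$. Hence $\QQ_u$ is contiguous with respect to $\QQ_0$, and so with respect to $\PP_0$.

\medskip\noindent\emph{Step 2: a perturbation identity.}
Let $u\neq0$ and put $\Delta(x,y)=\tilde p_u(x,y)-p_h^u(x,y)$. Let $0\le f\le1$ be continuous with compact support, and put $U(t,z)=P_t^uf(z)$. The functions
\[
A_1=\sigma_u^{-2}-\sigma^{-2},\qquad A_2=b\sigma^{-2}-b_u\sigma_u^{-2}
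\]
are bounded and vanish outside $J_u$. Eliminating $\partial_z^2U$ by means of $\partial_tU=\mathcal L^uU$ gives
\[
\sigma^{-2}(\mathcal L-\partial_t)U=A_1\partial_tU+A_2\partial_zU .
\]
For $t>0$ the derivatives $\partial_tU,\partial_zU,\partial_z^2U$ are locally bounded. So It\^o's formula with generalized derivatives \citep[Section 2.10]{Kr} applies to $U(h-s,X_s)$, where $X$ is the unperturbed process. On $[0,h']$ with $h'<h$, the local martingale term is bounded. Therefore
\[
\EE_xU(h-h',X_{h'})-P_h^uf(x)=\int_{J_u}\int_0^{h'}g_s(x,z)\,(A_1\partial_tU+A_2\partial_zU)(h-s,z)\,ds\,dz .
\]
Integrate the $A_1$ term by parts in $s$ over $[h/2,h']$ and let $h'\uparrow h$. The boundary term at $h$ is $-\int A_1g_h(x,\cdot)f$. It accounts exactly for the displaced jump, since $p_h+A_1g_h=\tilde p_u$. Writing $g_s=g_s(x,z)$ and $U_t=U(t,z)$, we obtain
\begin{align*}
\int f(y)\Delta(x,y)\,dy=\int_{J_u}\Big\{&A_1\Big[\int_0^{h/2}g_s\,(\partial_tU)_{h-s}\,ds+g_{h/2}U_{h/2}+\int_{h/2}^h(\partial_sg_s)\,U_{h-s}\,ds\Big]\\
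&+A_2\int_0^hg_s\,(\partial_zU)_{h-s}\,ds\Big\}\,dz .
\end{align*}

Fix $0<\delta<1/2$. For $\delta h\le t\le h$, \eqref{harnack} bounds $U_t$, $h|\partial_tU|$ and $\sqrt h|\partial_zU|$ on $J_u$ by $C_\delta U(2h,\theta)$. For $t<\delta h$ we use $U\le1$ and \eqref{grad}. For $h/2\le s\le h$ we have $g_s+h|\partial_sg_s|\le Cg_{2h}(x,\theta)$. These bounds give
\begin{equation}\label{key}
\Big|\int f(y)\Delta(x,y)\,dy\Big|\le|u|\,G(x)\big(C\sqrt\delta+C_\delta P^u_{2h}f(\theta)\big),
\end{equation}
where
\[
G(x)=g_{2h}(x,\theta)+\frac1{h|u|}\int_{J_u}\int_0^hg_s(x,z)\,ds\,dz .
\]
By approximation, \eqref{key} holds for all Borel $0\le f\le1$. In particular, by \eqref{up},
\begin{equation}\label{L1}
\int|\Delta(x,y)|\,dy\le C|u|G(x)\le C|u|/\sqrt h .
\end{equation}

\medskip\noindent\emph{Step 3: comparison of $\tilde p_u$ with $p_h^u$.}
The bound \eqref{L1} alone gives a Hellinger sum of order $v|u|$, which is bounded. We now use \eqref{key} to show that the sum tends to zero.

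Passing to a subsequence, we may assume that $h\to0$ or that $h$ is bounded below. In the first case let $E_R=[\theta-R\sqrt h,\theta+R\sqrt h]$. In the second let $E_R$ be compact intervals increasing to $D$. Put
\[
\omega_R=\limsup_{N\to\infty}\ \sup_{s\le2h,\ z\in B}\big(P_s(z,E_R^c)+P_s^u(z,E_R^c)\big).
\]
Then $\omega_R\to0$ as $R\to\infty$. In the first case this follows from Doob's inequality, as the coefficients are locally bounded. In the second case, the expected number of passages from $B$ to $\partial I$ before time $2\bar h$ is bounded uniformly in $u$. After each passage the process follows the unperturbed dynamics until it returns to $B$. The claim then follows from non-explosion.

By the symmetry of $q$, we have $\int_Ag_s(x,z)\fm(x)\,dx=2P_s(z,A)/\fs(z)$. Hence
\begin{equation}\label{Gint}
\int_DG\,\fm\le C,\qquad\limsup_{N\to\infty}\int_{E_R^c}G\,\fm\le C\omega_R .
\end{equation}

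Fix $\varepsilon>0$. For $x\in E_R$ let $A_x=\{y:|\Delta(x,y)|>\varepsilon p_h^u(x,y)\}$. By \eqref{L1}, $P_h^u(x,A_x)\le C|u|/(\varepsilon\sqrt h)\to0$. By \eqref{up} and \eqref{low}, $p^u_{2h}(\theta,y)\le C_Rp_h^u(x,y)$ for $x,y\in E_R$. Therefore
\[
\sup_{x\in E_R}P^u_{2h}(\theta,A_x)\le\omega_R+o(1).
\]
Apply \eqref{key} to the indicators of the parts of $A_x$ on which $\Delta$ is positive and negative. With \eqref{hell} and \eqref{L1}, we get uniformly in $x\in E_R$
\[
H^2\big(\tilde p_u(x,\cdot),p_h^u(x,\cdot)\big)\le\varepsilon\int|\Delta|+\int_{A_x}|\Delta|\le|u|G(x)\big(C\varepsilon+C\sqrt\delta+C_\delta\omega_R+o(1)\big).
\]
For $x\notin E_R$, and for the first transition from $x_0$, we use \eqref{L1}. Since $v|u|$ is bounded, \eqref{mean} and \eqref{Gint} yield
\[
\limsup_{N\to\infty}\EE_{\PP_0}\sum_kH^2\big(\tilde p_u(Y_{k-1},\cdot),p_h^u(Y_{k-1},\cdot)\big)\le C\varepsilon+C\sqrt\delta+C_\delta\omega_R .
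\]
Let $R\to\infty$, and then $\delta,\varepsilon\to0$. The upper limit is zero.

\medskip\noindent\emph{Step 4: conclusion.}
By Step 3, \eqref{step1} and the triangle inequality for $H$, the Hellinger sum for the pair $Q_u,p_h^u$ tends to zero in $\PP_0$-probability. By the contiguity in Step 1, it tends to zero in $\QQ_u$-probability. The criterion gives $\|\PP_u-\QQ_u\|_{\rm TV}\to0$. Hence $\PP_u$ is also contiguous with respect to $\PP_0$. \qed

\begin{remark}\label{r:nec}
The bounds \eqref{mean} and \eqref{L1} do not use $v\to\infty$, and \eqref{L1} holds for all small $u$ with $|u|\le\sqrt h$. Also $\int|\tilde p_u(x,\cdot)-p_h(x,\cdot)|\le C|u|G(x)$. Summing along the chain gives $\|\PP_u-\PP_0\|_{\rm TV}\le Cv|u|$. If $v$ stays bounded, then $h$ is bounded below, and this distance is less than $1/2$ for a fixed small $u\ne0$. So no estimator of the threshold is consistent.
\end{remark}

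\end{document}
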